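# Locally Lipschitz vector optimization problems: descriptive complexity of second-order constraint qualifications and regularity conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Tuyen, Yao and Wen derived second-order Karush–Kuhn–Tucker conditions for locally Lipschitz vector problems under an Abadie-type regularity condition imposed in every critical direction. We determine how simple a replacement for this hypothesis can be, if it is still to follow from the Zangwill second-order constraint qualification in all directions. For problems on $\mathbb R^n$ whose gradients have a concave modulus of continuity $\omega$, a Borel replacement exists if and only if $n=1$ or $\omega(r)=O(r)$. In the other cases, and for Lipschitz data with $n\ge2$, no replacement is analytic and the original hypothesis is complete coanalytic. The proof uses planar problems with one fixed objective and one fixed feasible set. For Lipschitz data on an infinite-dimensional separable Banach space, the hypothesis lies outside the $\sigma$-algebra generated by the analytic sets, and so does every replacement that involves only the constraints. There, replacements that also involve the objectives can be simpler, but they are neither analytic nor coanalytic. Matching upper bounds are given.

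## 1 Introduction

This paper deals with the hypotheses of second-order optimality conditions for the problem

$$\min f(x)\quad\text{subject to}\quad x\in Q_0:=\{x\in X: g(x)\leqq0\},\tag{VP}$$

where $f=(f_1,\dots,f_p)$ and $g=(g_1,\dots,g_m)$ are locally Lipschitz maps on a separable Banach space $X$.

Karush–Kuhn–Tucker (KKT) conditions hold at a solution only under an additional assumption. Such an assumption is a *constraint qualification* if it involves $g$ alone, and a *regularity condition* if it may also involve $f$.

For $C^2$ vector problems, Aghezzaf and Hachimi [1] used a second-order qualification of Abadie type. Maeda [9] and Huy et al. [6] treated $C^{1,1}$ data. Ivanov [7] reached $C^1$ data by means of a qualification of Zangwill type, $(ZSCQ)$. Xiao et al. [14] then passed to locally Lipschitz data. They proved that $(ZSCQ)$ implies an Abadie qualification $(ASCQ)$, which implies a weak Abadie regularity condition $(WASRC)$. They obtained second-order KKT conditions when $(WASRC)$ holds in every critical direction. Further conditions of Abadie type appear in [2, 13].

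The logically weakest first-order qualifications for smooth problems were found by Gould and Tolle [4], Haeser and Ramos [5], and Stein and Volk [12]. We ask a different question, which concerns all hypotheses lying between $(ZSCQ)$ and the validity of the KKT theorem. We call these hypotheses *admissible*. Can one of them be expressed through countably many inequalities and limit operations on the values of the data? Precisely, can an admissible condition be a Borel set of problems?

This is a mild demand. In finite dimensions it is met by the Mangasarian–Fromovitz qualification, by $(WASRC)$ in any one direction, and by local weak efficiency itself. Our aim is to show that it cannot be met by an admissible condition once the data are less smooth than $C^{1,1}$ and $\dim X\ge 2$. The table gives the least possible complexity of an admissible condition. The classes are defined in Section 2, and each non-Borel entry is a completeness statement.

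| Space and data | Regularity conditions | Constraint qualifications | $(WASRC)$ in all critical directions |
|---|---|---|---|
| $\dim X=1$; or $\dim X<\infty$ and $C^{1,1}$ | Borel | Borel | Borel |
| $2\le\dim X<\infty$; Lipschitz, or $C^{1,\omega}$ with $\omega(r)/r\to\infty$ | $\Pi^1_1$ | $\Pi^1_1$ | $\Pi^1_1$ |
| $\dim X=\infty$; Lipschitz | $\Sigma^1_1\vee\Pi^1_1$ | $\Gamma$ | $\Gamma$ |

The model for results of this kind is Mazurkiewicz's theorem [10] that the everywhere differentiable functions form a non-Borel coanalytic set. We know of no earlier such result for constraint qualifications. Our codings of analytic sets are standard [8]. Lemma 4.1 uses shrinking cut-off functions, as in the usual proof of É. Borel's theorem on Taylor series.

Section 2 collects definitions and known facts. Section 3 proves the upper bounds. Section 4 constructs the planar examples and locates the smoothness threshold. Section 5 treats infinite-dimensional spaces, and Section 6 contains final comments.

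## 2 Preliminaries

Throughout, $X\neq\{0\}$ is a separable Banach space and $p,m\ge1$ are fixed. The conditions below are local. They are unaffected by translations, by constants added to the objectives, and by positive factors in the data. We therefore take $0$ as the reference point, drop the inactive constraints, and work with

$$\mathcal L:=\{F:X\to\mathbb R\ :\ F\text{ is 1-Lipschitz},\ F(0)=0\},\qquad \mathcal D:=\mathcal L^p\times\mathcal L^m .$$

Under pointwise convergence $\mathcal L$ is compact and metrizable, and $(F,x)\mapsto F(x)$ is continuous. A point $d=(f,g)\in\mathcal D$ is called a *problem*.

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The ratio $\omega(r)/r$ is nonincreasing, so either $\omega(r)=O(r)$ or $\omega(r)/r\to\infty$ as $r\downarrow0$. Let $\mathcal L_\omega$ consist of the Fréchet differentiable $F\in\mathcal L$ with
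$$\|\nabla F(x)-\nabla F(y)\|\le\omega(\|x-y\|)\quad\text{for all }x,y,$$
and put $\mathcal D_\omega:=\mathcal L_\omega^p\times\mathcal L_\omega^m$. These sets are closed, because the first-order Taylor remainders are uniformly bounded by $\|h\|\omega(\|h\|)$.

For $F\in\mathcal L$, the derivatives of Clarke [3] and of Páles and Zeidan [11] at $0$ are

$$F^\circ(u):=\limsup_{x\to0,\ t\downarrow0}\frac{F(x+tu)-F(x)}t,\qquad F^{\circ\circ}(u):=\limsup_{t\downarrow0}\frac{F(tu)-tF^\circ(u)}{\frac12t^2}.$$

The second may be infinite. Write $F^2(u,v):=(F^\circ(u),\,F^\circ(v)+F^{\circ\circ}(u))$, and compare such pairs lexicographically. A direction $u$ is *critical* if $\max_if_i^\circ(u)=0$ and $\max_jg_j^\circ(u)\le0$. With $J(u):=\{j:g_j^\circ(u)=0\}$, put

$$\begin{aligned}
T^2(u)&:=\{v:\ \exists t_k\downarrow0,\ \exists v^k\to v,\ t_ku+\tfrac12t_k^2v^k\in Q_0\ \ \forall k\},\\
L^2(Q_0;u)&:=\{v:\ g_j^2(u,v)\leqq_{\rm lex}(0,0)\ \ \forall j\},\\
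L^2(Q;u)&:=\{v\in L^2(Q_0;u):\ f_i^2(u,v)\leqq_{\rm lex}(0,0)\ \ \forall i\},\\
A(u)&:=\{v:\ g_j(tu+\tfrac12t^2v)\le0\text{ for all }j\in J(u)\text{ and all small }t>0\},\\
B(u)&:=\{v:\ g_j^\circ(v)+g_j^{\circ\circ}(u)\le0\ \ \forall j\in J(u)\}.
\end{aligned}$$

Replacing $u$ by $\lambda u$ with $\lambda>0$ multiplies each of these sets by $\lambda^2$.

**Definition 2.1** (see [14]). For a direction $u$, the three conditions are

- $(ZSCQ)$: $B(u)\subset\operatorname{cl}A(u)$;
- $(ASCQ)$: $L^2(Q_0;u)\subset T^2(u)$;
- $(WASRC)$: $L^2(Q;u)\subset T^2(u)$.

Let $\mathcal Z$ and $\mathcal A$ be the sets of problems satisfying $(ZSCQ)$ and $(ASCQ)$, respectively, for every $u\in X$. Let $\mathcal W$ be the set of problems satisfying $(WASRC)$ for every critical direction. Since $L^2(Q_0;u)$ is empty when some $g_j^\circ(u)>0$, we have

$$(f,g)\in\mathcal A\iff(0,g)\in\mathcal W.\tag{2.1}$$

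The origin is a *local weak efficient solution* if no feasible $x$ near $0$ has $f_i(x)<0$ for all $i$. It is a *local Geoffrion properly efficient solution* if there is $c>0$ such that $\max_i(-f_i(x))\le c\max\{0,\max_if_i(x)\}$ for all feasible $x$ near $0$. The second property implies the first. When all objectives are equal, both mean local minimality.

**Theorem 2.1** ([14, Proposition 3.1(i) and Theorem 4.2]). *In each direction, $(ZSCQ)\Rightarrow(ASCQ)\Rightarrow(WASRC)$. Hence $\mathcal Z\subset\mathcal A\subset\mathcal W$. If $(f,g)\in\mathcal W$ and $0$ is a local weak efficient solution, then the system*

$$f_i^2(u,v)<_{\rm lex}(0,0)\ \ \forall i,\qquad g_j^2(u,v)\leqq_{\rm lex}(0,0)\ \ \forall j\tag{2.2}$$

*has no solution $(u,v)\in X\times X$.*

**Definition 2.2.** Let $\mathcal E$ be $\mathcal D$ or $\mathcal D_\omega$. A set $\mathcal P\subset\mathcal E$ is an *admissible condition on* $\mathcal E$ if:

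- (A1) $\mathcal Z\cap\mathcal E\subset\mathcal P$;
- (A2) system (2.2) has no solution for any problem in $\mathcal P$ having $0$ as a local Geoffrion properly efficient solution.

It is an *admissible constraint qualification* if, in addition, membership in $\mathcal P$ depends only on $g$.

By Theorem 2.1, $\mathcal W$ is an admissible condition and $\mathcal A$ is an admissible constraint qualification. Requirement (A2) is deliberately weak. It also holds for any hypothesis that yields the strong KKT condition of [14, Theorem 5.1]: if $(u,v)$ solves (2.2), then $(u,v)$ or $(0,u)$ solves the system of that theorem.

We next recall some descriptive set theory from [8]. A subset of a Polish space is *analytic* ($\Sigma^1_1$) if it is the projection of a Borel set in a product with another Polish space. It is *coanalytic* ($\Pi^1_1$) if its complement is analytic. Both classes contain the Borel sets and are closed under countable unions, countable intersections and continuous preimages. We use three further facts.

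- (F1) A nonempty analytic set is a continuous image of $\mathbb N^{\mathbb N}$. An analytic subset of $2^{\mathbb N}$ is the projection of a closed subset of $2^{\mathbb N}\times\mathbb N^{\mathbb N}$, and also of a $G_\delta$ subset of $2^{\mathbb N}\times2^{\mathbb N}$ [8, Section 14.A].
- (F2) There is an analytic set $U\subset2^{\mathbb N}\times2^{\mathbb N}$ whose sections $U_y$ run through all analytic subsets of $2^{\mathbb N}$. In particular, some analytic subset of $2^{\mathbb N}$ is not coanalytic [8, Section 14.A].
- (F3) (Arsenin–Kunugui) If a Borel subset of a product of two Polish spaces has $\sigma$-compact sections over the first factor, then its projection to that factor is Borel [8, Theorem 18.18].

The letter $s$ denotes a nonempty finite sequence of natural numbers, $|s|$ its length, and $[s]$ the set of $\alpha\in\mathbb N^{\mathbb N}$ that begin with $s$. The first $n$ terms of $\alpha$ form $\alpha|n$. We write $\Sigma^1_1\vee\Pi^1_1$ for the class of unions of an analytic and a coanalytic set. We write $\Gamma$ for the class of sets

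$$\{z:\ \forall\alpha\in\mathbb N^{\mathbb N}\ \exists n\ge1,\ z\in Y_{\alpha|n}\},\qquad\text{all }Y_s\text{ analytic}.\tag{2.3}$$

Their complements are the sets obtained from coanalytic sets by the Souslin operation. Thus $\Gamma$ is a level of the classical hierarchy of $C$-sets [8, Section 29.D].

A set is *hard* for a class if every subset of $2^{\mathbb N}$ in that class is its preimage under some continuous map. It is *complete* if it also belongs to the class. The next lemma is classical.

**Lemma 2.1.** *A $\Pi^1_1$-hard set is not analytic. A $(\Sigma^1_1\vee\Pi^1_1)$-hard set is neither analytic nor coanalytic. A $\Gamma$-hard set is not in the $\sigma$-algebra $\sigma(\Sigma^1_1)$ generated by the analytic sets.*

*Proof.* The first two assertions follow from (F2). The Souslin operation is idempotent [8, Proposition 25.6], so $\Gamma$ is closed under countable unions and intersections. It contains $\Sigma^1_1$ and $\Pi^1_1$, and hence $\sigma(\Sigma^1_1)$.

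Identify each $z\in2^{\mathbb N}$ with a family $(z_s)$ of points of $2^{\mathbb N}$, and put
$$S:=\{z:\forall\alpha\ \exists n,\ (z_{\alpha|n},z)\in U\}\in\Gamma.$$
If the complement of $S$ had the form (2.3) with $Y_s=U_{y_s}$, then $y=(y_s)$ would satisfy $y\in S\Leftrightarrow y\notin S$. So $S\notin\sigma(\Sigma^1_1)$. Since $\sigma(\Sigma^1_1)$ is closed under continuous preimages, the last assertion follows. ∎

## 3 Upper bounds for the regularity condition

In this section we show which classes contain an admissible condition.

**Proposition 3.1.**

1. *The sets $\mathcal W$ and $\mathcal A$ belong to $\Gamma$.*
2. *If $\dim X<\infty$, they are coanalytic. Moreover, the set of pairs $(d,u)$ such that $d$ satisfies $(WASRC)$ for the direction $u$ is Borel.*
3. *If $\dim X=1$, they are Borel. If $\dim X<\infty$ and $\omega(r)=O(r)$, their intersections with $\mathcal D_\omega$ are Borel.*

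*Proof.* By (2.1) it suffices to treat $\mathcal W$. The upper limits defining $F^\circ(u)$ and $F^{\circ\circ}(u)$ can be taken over rational $t$ and over $x$ in a countable dense set. Both are therefore Borel functions of $(F,u)$, and

$$\Lambda:=\{(d,u,v):\ u\text{ is critical and }v\in L^2(Q;u)\}$$

is Borel.

Enumerate as $D_l$ the closed balls with centers $x_l$ in a countable dense set and rational radii $\rho_l>0$. Put

$$N_l:=\{d:\ Q_0\cap D_l=\emptyset\},$$
$$V_{k,l}:=\Big\{(u,v):\ \|x_l-tu-\tfrac12t^2v\|+\rho_l<\frac{t^2}{2k}\ \text{ for some }t\in(0,1/k)\Big\}.$$

Each $V_{k,l}$ is open. The complement of $N_l$ is the projection of a closed subset of $\mathcal D\times D_l$. Hence $N_l$ is coanalytic, and it is open when $\dim X<\infty$.

The union of the balls $D_l$ with $(u,v)\in V_{k,l}$ is the open set $\{tu+\frac12t^2v':0<t<1/k,\ \|v'-v\|<1/k\}$. Consequently,

$$v\notin T^2(u)\iff\exists k\ \forall l\ \big[(u,v)\notin V_{k,l}\ \text{ or }\ d\in N_l\big].\tag{3.1}$$

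(1) Let $R$ be the set of $(d,c)\in\mathcal D\times2^{\mathbb N}$ for which there are $u,v,k$ such that $(d,u,v)\in\Lambda$ and $c_l=1$ whenever $(u,v)\in V_{k,l}$. This set is analytic and nonempty. By (3.1), $d\notin\mathcal W$ if and only if there is $c$ with $(d,c)\in R$ and $d\in N_l$ whenever $c_l=1$.

By (F1), $R$ is the range of a continuous map $(\varphi,\gamma)$ on $\mathbb N^{\mathbb N}$. Define the coanalytic sets

$$\Phi_s:=\operatorname{cl}\varphi([s])\cap\bigcap\{N_l:\ \gamma(\alpha)_l=1\text{ for all }\alpha\in[s]\}.$$

By continuity, $d\in\bigcap_n\Phi_{\alpha|n}$ if and only if $d=\varphi(\alpha)$ and $d\in N_l$ whenever $\gamma(\alpha)_l=1$. So $\mathcal W$ has the form (2.3) with $Y_s=\mathcal D\setminus\Phi_s$.

(2) Now the sets $N_l$ are open, so $\Omega:=\{(d,u,v)\in\Lambda:v\notin T^2(u)\}$ is Borel by (3.1). Its projection $\mathcal D\setminus\mathcal W$ is analytic.

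Likewise, the relation $v\in L^2(Q;u)\setminus T^2(u)$ is Borel in $(d,u,v)$. For fixed $(d,u)$ it defines a difference of two closed sets, which is $\sigma$-compact. The second assertion follows from (F3).

(3) If $\dim X=1$, homogeneity leaves only three directions, and (2) applies.

Now let $\dim X<\infty$, $\omega(r)\le Lr$ and $F\in\mathcal L_\omega$. The functions
$$u\mapsto2t^{-2}\big(F(tu)-t\nabla F(0)u\big),\qquad t>0,$$
vanish at $0$ and have gradients of norm at most $2L\|u\|$. Hence $F^{\circ\circ}$ is finite and continuous. For $d\in\mathcal D_\omega$, the section $\Lambda_d$ is then a finite Boolean combination of closed sets, and so it is $F_\sigma$. By (3.1), $\Omega_d$ is $F_\sigma$ too, hence $\sigma$-compact. By (F3), $\mathcal D_\omega\setminus\mathcal W$ is Borel. ∎

Let $\mathcal K$ be the set of problems for which (2.2) has no solution. Let $\mathcal N$ be the set of problems for which $0$ is not a local weak efficient solution.

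**Proposition 3.2.** *The set $\mathcal K$ is coanalytic. The set $\mathcal N$ is analytic, and it is Borel if $\dim X<\infty$. The union $\mathcal N\cup\mathcal K$ is an admissible condition on $\mathcal D$.*

*Proof.* System (2.2) is a Borel relation in $(d,u,v)$, so $\mathcal K$ is coanalytic. The set $\mathcal N$ is the intersection over $k$ of the projections of the $F_\sigma$ sets
$$\{(d,x):\|x\|\le1/k,\ g(x)\leqq0,\ \max_if_i(x)<0\}.$$
These projections are analytic, and they are $\sigma$-compact if $\dim X<\infty$. Finally, (A1) follows from Theorem 2.1, and (A2) is immediate. ∎

## 4 Regularity conditions below the class $C^{1,1}$

In this section we prove the lower bound for data that are less smooth than $C^{1,1}$. Let $\mathbb T$ be the unit circle of the Euclidean plane. The following lemma lets us prescribe second-order directional derivatives as pointwise limits.

**Lemma 4.1.** *Let $X=\mathbb R^2$, let $\omega(r)/r\to\infty$, and let $\Psi_1,\Psi_2,\dots$ be finite subsets of $C^\infty(\mathbb T)$. There are smooth functions $\lambda_k\ge0$ on $(0,\infty)$ with locally finite supports, each vanishing near $0$, such that $\sum_k\lambda_k(t)=1$ for small $t$ and the following holds. For any choice of $\psi_k\in\Psi_k$, the function*

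$$F(x):=\sum_{k\ge1}|x|^2\lambda_k(|x|)\,\psi_k(x/|x|),\qquad F(0):=0,\tag{4.1}$$

*belongs to $\mathcal L_\omega$, its $k$th term is $2^{-k}$-Lipschitz, and $\nabla F(0)=0$. If $\theta\in\mathbb T$ and $\psi_k(\theta)\to a$, then $F(t\theta)/t^2\to a$ as $t\downarrow0$, so that $F^{\circ\circ}(\theta)=2a$.*

*Proof.* Fix a smooth nonincreasing function $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $\psi\in C^\infty(\mathbb T)$ and $r>0$, put

$$H_{\psi,r}(x):=|x|^2\psi(x/|x|)\chi(|x|/r),\qquad H_{\psi,r}(0):=0.$$

The function $H_{\psi,1}$ is $C^1$, has zero gradient at $0$, vanishes outside the unit disc, and has bounded second derivatives away from $0$. So its gradient is Lipschitz, with some constant $c_\psi$. Since $H_{\psi,r}(x)=r^2H_{\psi,1}(x/r)$, we get $|\nabla H_{\psi,r}|\le c_\psi r$ and

$$|\nabla H_{\psi,r}(x)-\nabla H_{\psi,r}(y)|\le c_\psi\min\{|x-y|,2r\}\le c_\psi\frac{2r}{\omega(2r)}\,\omega(|x-y|).$$

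The last step uses the monotonicity of $\omega(r)$ and of $\omega(r)/r$.

As $2r/\omega(2r)\to0$, we can choose $r_k>0$ with $r_{k+1}\le r_k/2$ and
$$2^{k+1}H_{\psi,r_k}\in\mathcal L_\omega\quad\text{for all }\psi\in\Psi_1\cup\dots\cup\Psi_k.$$
Put $\lambda_k(t):=\chi(t/r_k)-\chi(t/r_{k+1})$. This function is nonnegative and supported in $[r_{k+1}/2,r_k]$, and $\sum_k\lambda_k(t)=\chi(t/r_1)$.

The $k$th term of (4.1) is $H_{\psi_k,r_k}-H_{\psi_k,r_{k+1}}\in2^{-k}\mathcal L_\omega$. The series of gradients therefore converges uniformly, $F\in\mathcal L_\omega$, and $\nabla F(0)=0$. For small $t$, the quotient $F(t\theta)/t^2$ is a convex combination of numbers $\psi_k(\theta)$ whose indices tend to infinity as $t\downarrow0$. This gives the last assertion. ∎

**Theorem 4.1.** *Let $X=\mathbb R^2$, let $\omega(r)/r\to\infty$, and let $S\subset2^{\mathbb N}$ be coanalytic. There are $f\in\mathcal L_\omega$ and a continuous map $z\mapsto g_z$ from $2^{\mathbb N}$ to $\mathcal L_\omega$ such that the scalar problems $\min\{f(x):g_z(x)\le0\}$ have the following properties.*

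1. *The feasible set $Q_0$ does not depend on $z$. On $Q_0$ we have $f\ge0$, and $f(x)=|x|^2$ near $0$.*
2. *If $z\in S$, then $(ZSCQ)$ holds for every direction.*
3. *If $z\notin S$, then system (2.2) has a solution.*

*Proof.* Fix a Cantor set $C\subset\mathbb T$. By (F1), $2^{\mathbb N}\setminus S$ is the projection of a set $G=\bigcap_{n\ge1}U_n$, with each $U_n$ open in $2^{\mathbb N}\times C$. Write $U_n$ as an increasing union of clopen sets $U_{n,k}$, and put

$$a_k(z,\theta):=2^{-k}+\sum_{n=1}^k2^{-n}\,\mathbf 1[(z,\theta)\notin U_{n,k}].$$

Then
$$a_k(z,\theta)\to a(z,\theta):=\sum_{n\ge1}2^{-n}\,\mathbf 1[(z,\theta)\notin U_n],$$
and $a$ vanishes exactly on $G$.

Each $a_k$ is positive and locally constant on a compact product. So there is a finite clopen partition of $2^{\mathbb N}$ such that $a_k(z,\cdot)$ depends only on the cell containing $z$. For each cell, extend this function from $C$ to a positive smooth function on $\mathbb T$, keeping the same notation.

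Choose smooth functions $b_k:\mathbb T\to[0,1]$ equal to $1$ on $C$ and to $0$ at distance at least $1/k$ from $C$. Apply Lemma 4.1 to the finite sets

$$\Psi_k:=\{1-2b_k\}\cup\{b_k\,a_k(z,\cdot):z\in2^{\mathbb N}\}.$$

Let $f$ correspond to $\psi_k=1-2b_k$, and let $g_z$ correspond to $\psi_k=b_ka_k(z,\cdot)$. The $k$th term of $g_z$ is locally constant in $z$ and $2^{-k}$-Lipschitz, so $z\mapsto g_z$ is continuous. We have $f^\circ\equiv g_z^\circ\equiv0$, and

$$f^{\circ\circ}(\theta)=-2,\qquad g_z^{\circ\circ}(\theta)=2a(z,\theta)\qquad(\theta\in C).\tag{4.2}$$

(1) Since $a_k>0$, a point $x\ne0$ is feasible exactly when $\sum_k\lambda_k(|x|)b_k(x/|x|)=0$. This does not involve $z$. At such points $f(x)=|x|^2\sum_k\lambda_k(|x|)$.

(2) Let $z\in S$, so that $a(z,\theta)>0$ for every $\theta\in C$. There are three cases.

**Case 1.** $u\ne0$ and $u/|u|\in C$. By (4.2), $g_z^{\circ\circ}(u)>0$, so $B(u)=\emptyset$.

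**Case 2.** $u\ne0$ and $u/|u|\notin C$. All but finitely many $b_k$ vanish on a fixed neighborhood of $u/|u|$, and each $\lambda_k$ vanishes near $0$. Hence $g_z$ vanishes at all small points of an open cone containing $u$. Thus $A(u)=\mathbb R^2$.

**Case 3.** $u=0$. By the argument of Case 2, $A(0)$ contains every $v\neq0$ with $v/|v|\notin C$. These vectors are dense.

In each case $B(u)\subset\operatorname{cl}A(u)$.

(3) If $z\notin S$, choose $\theta$ with $(z,\theta)\in G$. By (4.2), $f^2(\theta,0)=(0,-2)$ and $g_z^2(\theta,0)=(0,0)$. So $(\theta,0)$ solves (2.2). ∎

We can now state the threshold.

**Theorem 4.2.**

1. *Let $\dim X\ge2$ and $\omega(r)/r\to\infty$. Every admissible condition on $\mathcal D_\omega$ or on $\mathcal D$ is $\Pi^1_1$-hard, and hence not analytic. If also $\dim X<\infty$, then $\mathcal W$, $\mathcal A$ and their intersections with $\mathcal D_\omega$ are $\Pi^1_1$-complete.*
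2. *Let $\dim X<\infty$. A Borel admissible condition on $\mathcal D_\omega$ exists if and only if $\dim X=1$ or $\omega(r)=O(r)$.*

*Proof.* (1) Let $\mathcal P$ be admissible and let $S\subset2^{\mathbb N}$ be coanalytic. Take a linear surjection $\pi:X\to\mathbb R^2$ of norm at most $1$. With $f$ and $g_z$ from Theorem 4.1, let $d_z\in\mathcal D_\omega$ have all objectives equal to $f\circ\pi$ and all constraints equal to $g_z\circ\pi$. The map $z\mapsto d_z$ is continuous.

The sets $A(u)$ and $B(u)$ for $d_z$ are the preimages under $\pi$ of the planar sets $A(\pi u)$ and $B(\pi u)$. Since $\pi$ is open, taking preimages commutes with taking closures. So $z\in S$ gives $d_z\in\mathcal Z$, and then $d_z\in\mathcal P$ by (A1).

The origin is Geoffrion properly efficient for every $d_z$. If $z\notin S$, take $\theta$ as in the proof of Theorem 4.1(3) and $u$ with $\pi u=\theta$. Then $(u,0)$ solves (2.2), so $d_z\notin\mathcal P$ by (A2). Thus $S=\{z:d_z\in\mathcal P\}$. Completeness follows from Proposition 3.1(2).

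(2) Combine (1) with Proposition 3.1(3). ∎

In particular, countably many directions do not suffice, even when they are chosen from the data by Borel rules.

**Corollary 4.1.** *Let $2\le\dim X<\infty$ and $\omega(r)/r\to\infty$, and let $u_k:\mathcal D_\omega\to X$, $k\in\mathbb N$, be Borel maps. There is a problem $d\in\mathcal D_\omega$ that satisfies $(WASRC)$ for every direction $u_k(d)$, has $0$ as a local Geoffrion properly efficient solution, and admits a solution of (2.2).*

*Proof.* By Proposition 3.1(2), the problems with the first property form a Borel set. It satisfies (A1) by Theorem 2.1. By Theorem 4.2 it must violate (A2). ∎

**Remark 4.1.**

(i) The functions in Theorem 4.1 are $C^\infty$ away from $0$, and their second-order directional derivatives at $0$ exist as finite limits. So the lower bound already holds in the setting of Ivanov [7]. By Proposition 3.1(3), it fails for $C^{1,1}$ data in finite dimensions, the smoothness class used in [6, 9, 13].

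(ii) Only the function describing $Q_0$ varies in Theorem 4.1. The obstruction therefore remains for conditions that use arbitrary information about $f$ and $Q_0$, provided their dependence on $g$ is Borel.

(iii) The proof of Theorem 4.2 also gives $S=\{z:d_z\in\mathcal K\}$. For $2\le\dim X<\infty$, the second-order KKT condition is thus complete coanalytic. Local weak efficiency, which it is meant to test, is Borel by Proposition 3.2.

The next example shows that, with one more variable and one more constraint, the objective can be linear.

**Example 4.1.** With $f$ and $g_z$ from Theorem 4.1, consider on $\mathbb R^2\times\mathbb R$ the problem

$$\min\ \eta\quad\text{subject to}\quad g_z(y)\le0,\quad\tfrac12(f(y)-\eta)\le0.$$

The origin is a minimizer. If $z\notin S$ and $(z,\theta)\in G$, then $u=(\theta,0)$ and $v=(0,-1)$ solve (2.2).

Let $z\in S$ and $u=(u',u_3)$. If $u'$ falls under Case 1 above, then $B(u)=\emptyset$. Otherwise the planar set $A(u')$ is dense. If $u_3\ne0$, the second constraint is not in $J(u)$, and $A(u)=A(u')\times\mathbb R$. If $u_3=0$, then $B(u)=\{v:v_3\ge f^{\circ\circ}(u')\}$, and $A(u)$ contains every $(v',v_3)$ with $v'\in A(u')$ and $v_3>f^{\circ\circ}(u')$. So $(ZSCQ)$ holds in every direction.

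## 5 Constraint qualifications and regularity conditions in infinite dimensions

In this section $\dim X=\infty$. We show that constraint qualifications and regularity conditions then obey different lower bounds. Both proofs use the same family of feasible sets.

By Mazur's theorem, $X$ contains a normalized basic sequence. Index it as $e_s,e'_s$, where $s$ runs through the nonempty finite sequences. By the Hahn–Banach theorem, there are biorthogonal functionals $e_s^*,e_s'^*$ on $X$ with norms at most some $K\ge1$. For $\alpha,\beta\in\mathbb N^{\mathbb N}$ put

$$u_\alpha:=\sum_{n\ge1}2^{-n}e_{\alpha|n},\qquad w_\beta:=\sum_{n\ge1}2^{-n}e'_{\beta|n}.$$

These vectors depend continuously on $\alpha$ and $\beta$, and their norms lie in $[1/(2K),1]$. Applying the functionals gives, for $a,b\ge0$,

$$K\,\|a(u_\alpha-u_{\alpha'})+b(w_\beta-w_{\beta'})\|\ge\begin{cases}2^{-n}a&\text{if }\alpha|n\ne\alpha'|n,\\ 2^{-n}b&\text{if }\beta|n\ne\beta'|n.\end{cases}\tag{5.1}$$

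In particular, if $(u_{\alpha_i})$ is a Cauchy sequence, then $(\alpha_i)$ converges. Hence the cone $Z:=\{tu_\alpha:t\ge0,\ \alpha\in\mathbb N^{\mathbb N}\}$ is closed. It lies in the kernel of each $e_s'^*$, so its complement is dense. Put

$$E:=\{x:\ \operatorname{dist}(x,Z)\ge\|x\|^{3/2}\}.$$

This set is closed, contains $0$, and lies in the closed unit ball. Treating the points of $E$ with $\|x\|\ge t/(4K)$ and with $\|x\|<t/(4K)$ separately, we obtain

$$\operatorname{dist}(tu_\alpha,E)\ge\big(t/(4K)\big)^{3/2}\qquad(0<t\le1).\tag{5.2}$$

Let $(v_k)_{k\ge1}$ be dense in $X$, and put $v_{k,\beta}:=v_k+2^{-k}w_\beta$. For each $\beta$, the sequence $(v_{k,\beta})_k$ is dense as well. Choose $r_{s,k}>0$ such that only finitely many of these numbers exceed any given $\varepsilon>0$, and

$$r_{s,k}(\|v_k\|+1)^2\le2^{-|s|}/(8K).$$

Consider a point

$$x=tu_\alpha+\tfrac12t^2v_{k,\beta},\qquad\alpha\in[s],\quad0\le t\le r_{s,k}.\tag{5.3}$$

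The choice of $r_{s,k}$ gives $\|x-tu_\alpha\|\le2^{-|s|}t/(16K)$ and $t^{1/2}\|v_{k,\beta}\|\le1$. Therefore

$$\|x-tu_\alpha\|\le t^{3/2},\qquad\frac t{4K}\le\|x\|\le2t,\qquad e_s^*(x)\ge2^{-|s|-1}t\ge4Kt^2\ge K\|x\|^2.\tag{5.4}$$

Given closed sets $R_s\subset2^{\mathbb N}\times[s]\times\mathbb N^{\mathbb N}$, let $W_{s,k}$ be the set of pairs $(z,x)$ with $x$ as in (5.3) and $(z,\alpha,\beta)\in R_s$. Put

$$M:=(2^{\mathbb N}\times E)\cup\bigcup_{s,k}W_{s,k},\qquad M_z:=\{x:(z,x)\in M\}.$$

**Lemma 5.1.** *The set $M$ is closed. Suppose a problem has $Q_0=M_z$ and $g_j^\circ\equiv0$ for all $j$. Then $A(u)$ is dense in $X$ in each of the following cases:*

1. *$u\notin Z$ or $u=0$;*
2. *$u$ is a positive multiple of $u_\alpha$, and $(z,\alpha,\beta)\in R_s$ for some $s$ and $\beta$.*

*Proof.* Let $(z_i,x_i)\in M$ converge to $(z,x)$. If $x\in E$, then $(z,x)\in M$. Otherwise $x\ne0$ and $x_i\notin E$ for large $i$. Since $\|x_i\|\le2r_{s,k}$ when $(z_i,x_i)\in W_{s,k}$, a subsequence lies in a single $W_{s,k}$, with parameters $(t_i,\alpha_i,\beta_i)$. We may assume that $t_i\to t>0$.

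Then $tu_{\alpha_i}+2^{-k-1}t^2w_{\beta_i}$ converges. By (5.1), $(\alpha_i,\beta_i)$ converges to some $(\alpha,\beta)$. As $R_s$ is closed, $(z,\alpha,\beta)\in R_s$, and so $(z,x)\in W_{s,k}$. Thus $M$ is closed.

If $u\notin Z$, then
$$\operatorname{dist}(tu+\tfrac12t^2v,Z)\ge t\operatorname{dist}(u,Z)-\tfrac12t^2\|v\|.$$
So every such parabola lies in $E$ for small $t$, and $A(u)=X$. Similarly, $\frac12t^2v\in E$ for small $t$ whenever $v\notin Z$, so $A(0)\supset X\setminus Z$. In case (2), $A(u_\alpha)$ contains all the vectors $v_{k,\beta}$, and homogeneity finishes the proof. ∎

Equip $2^{\mathbb N}\times X$ with the sum of a compatible metric on $2^{\mathbb N}$ and the norm distance. Put
$$\delta_z(x):=\min\{1,\operatorname{dist}((z,x),M)\}.$$
Then $\delta_z\in\mathcal L$ depends continuously on $z$ and has zero set $M_z$.

We shall use the following observation. If $h\in\mathcal L$, $0\le h\le1$ and $q>1$, then $h^q/q\in\mathcal L$. Moreover $(h^q)^\circ\equiv0$, because the Lipschitz constant of $h^q$ on the ball of radius $\rho$ about $0$ is at most $q\rho^{q-1}$.

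**Theorem 5.1.** *Let $\dim X=\infty$. Every admissible constraint qualification on $\mathcal D$ is $\Gamma$-hard. The sets $\mathcal A$ and $\mathcal W$ are $\Gamma$-complete. None of these sets belongs to $\sigma(\Sigma^1_1)$.*

*Proof.* Let $\mathcal P$ be an admissible constraint qualification, and let $S\subset2^{\mathbb N}$ be given by (2.3). By (F1), each $Y_s$ is the projection of a closed set $C_s\subset2^{\mathbb N}\times\mathbb N^{\mathbb N}$. Construct $M$ from

$$R_s:=\{(z,\alpha,\beta):\ \alpha\in[s],\ (z,\beta)\in C_s\},$$

and let all constraints equal $g_z:=\delta_z^3/3$. Then $Q_0=M_z$ and $g_z^\circ\equiv0$. Also $g_z^{\circ\circ}\equiv0$, since $0\le g_z(x)\le\|x\|^3$.

**Case 1.** $z\in S$. For each $\alpha$ there are $s$ and $\beta$ with $(z,\alpha,\beta)\in R_s$. By Lemma 5.1, $A(u)$ is dense for every $u$. So $(ZSCQ)$ holds in every direction, and $(0,g_z)\in\mathcal P$ by (A1).

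**Case 2.** $z\notin S$. Choose $\alpha^0$ with $z\notin Y_{\alpha^0|n}$ for all $n$, and put $u:=u_{\alpha^0}$. We claim that

$$\operatorname{dist}(x,\mathbb R_+u)\ge\|x\|^2\qquad\text{for all }x\in M_z.$$

For $x\in E$ this holds because $\mathbb R_+u\subset Z$ and $\|x\|\le1$. If $(z,x)\in W_{s,k}$, then $z\in Y_s$. Hence $\alpha^0\notin[s]$ and $e_s^*(u)=0$. The last estimate in (5.4) now proves the claim.

Let all objectives equal

$$f(x):=\tfrac12\operatorname{dist}(x,\mathbb R_+u)-\tfrac14\min\{1,\|x\|\}^2.$$

Then $f\in\mathcal L$ and $f(x)\ge\frac14\|x\|^2$ on $Q_0$. The first term of $f$ is sublinear, so $f^\circ(v)=\frac12\operatorname{dist}(v,\mathbb R_+u)$. Thus $f^\circ(u)=0$ and $f^{\circ\circ}(u)=-\frac12\|u\|^2$, and $(u,0)$ solves (2.2). By (A2), $(f,g_z)\notin\mathcal P$. Since membership in $\mathcal P$ does not depend on the objectives, $(0,g_z)\notin\mathcal P$.

Hence $S$ is the preimage of $\mathcal P$ under the continuous map $z\mapsto(0,g_z)$. This applies to $\mathcal P=\mathcal A$, and by (2.1) the same map works for $\mathcal W$. Proposition 3.1(1) and Lemma 2.1 complete the proof. ∎

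**Remark 5.1.** In a Hilbert space the constraints above can be made $C^\infty$. Write the complement of $M$ as a countable union of sets $I_l\times O_l$, with $I_l$ nonempty and clopen and $O_l$ an open ball. Take smooth functions $h_l\ge0$, positive exactly on $O_l$, whose derivatives of orders $0,\dots,l+1$ are bounded by $2^{-l}$. Put $g_z:=\sum_{l\ge1}\mathbf 1[z\in I_l]\,h_l$.

This function is $C^\infty$, depends continuously on $z$, and has zero set $M_z$. All its derivatives vanish at $0$, since $0\notin O_l$. The same proof shows that $\mathcal W\cap\mathcal D_\omega$ is $\Gamma$-hard for $\omega(r)=r$. So finite dimension is needed in Proposition 3.1(3).

By Proposition 3.2, Theorem 5.1 cannot extend to all regularity conditions. The exact bound for them is the following.

**Theorem 5.2.** *Let $\dim X=\infty$. Every admissible condition on $\mathcal D$ is $(\Sigma^1_1\vee\Pi^1_1)$-hard, and hence neither analytic nor coanalytic. The admissible condition $\mathcal N\cup\mathcal K$ is complete for this class.*

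*Proof.* Let $\mathcal P$ be admissible. Let $Y\subset2^{\mathbb N}$ be analytic and $S\subset2^{\mathbb N}$ coanalytic. Choose closed sets $C,G\subset2^{\mathbb N}\times\mathbb N^{\mathbb N}$ that project onto $Y$ and $2^{\mathbb N}\setminus S$, respectively. Construct $M$ from

$$R_s:=\{(z,\alpha,\beta):\ \alpha\in[s],\ (z,\alpha)\in G,\ (z,\beta)\in C\}.$$

Put $M':=M\cup\{(z,tu_\alpha):(z,\alpha)\in G,\ t\ge0\}$, and define $\delta'_z$ from $M'$ as $\delta_z$ was defined from $M$. Let $d_z\in\mathcal D$ have all objectives equal to $f$ and all constraints equal to $g_z$, where

$$f:=-\tfrac34\min\{1,\operatorname{dist}(\cdot,E)\}^{4/3},\qquad g_z:=\tfrac16\delta_z^3+\tfrac14(\delta'_z)^{4/3}.$$

The map $z\mapsto d_z$ is continuous, $Q_0=M_z$, and $f^\circ\equiv g_z^\circ\equiv0$. By (5.2), $f^{\circ\circ}(u_\alpha)<0$ for every $\alpha$. We claim that

$$g_z^{\circ\circ}(u_\alpha)=0\ \text{ if }(z,\alpha)\in G,\qquad g_z^{\circ\circ}(u_\alpha)>0\ \text{ otherwise}.\tag{5.5}$$

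The first part holds because $\delta_z'$ then vanishes on $\mathbb R_+u_\alpha$.

For the second part, choose $\varepsilon>0$ and $n$ such that $G$ contains no pair $(z',\alpha')$ with $z'$ within $\varepsilon$ of $z$ and $\alpha'|n=\alpha|n$. Let $t>0$ be small. We estimate the distance from $(z,tu_\alpha)$ to a point $(z',x')\in M'$.

If $x'\in E$, we use (5.2). If $z'$ is not within $\varepsilon$ of $z$, or if $\|x'\|>2t$, the distance is at least $t$. In the remaining case, (5.4) and the definition of $M'$ give

$$\|x'-\tau u_{\alpha'}\|\le\tau^{3/2}\quad\text{for some }(z',\alpha')\in G\text{ and }0\le\tau\le4K\|x'\|\le8Kt.$$

Here $\alpha'|n\ne\alpha|n$. Applying $e^*_{\alpha|n}$ yields
$$K\|x'-tu_\alpha\|\ge2^{-n}t-K(8Kt)^{3/2}.$$
Altogether, $\delta'_z(tu_\alpha)\ge ct^{3/2}$ for some $c>0$ and all small $t$. This proves (5.5).

**Case 1.** $z\in Y\cup S$. Fix $\alpha$. If $(z,\alpha)\notin G$, then $B(u_\alpha)=\emptyset$ by (5.5). If $(z,\alpha)\in G$, then $z\notin S$, so $z\in Y$, and $A(u_\alpha)$ is dense by Lemma 5.1(2). Homogeneity and Lemma 5.1(1) cover all other directions. Hence $d_z\in\mathcal Z\subset\mathcal P$.

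**Case 2.** $z\notin Y\cup S$. Since $z\notin Y$, we have $Q_0=E$. The function $f$ vanishes on $E$, so $0$ is Geoffrion properly efficient. Since $z\notin S$, there is $\alpha$ with $(z,\alpha)\in G$. By (5.5), $(u_\alpha,0)$ solves (2.2). Hence $d_z\notin\mathcal P$ by (A2).

Thus $Y\cup S=\{z:d_z\in\mathcal P\}$. Lemma 2.1 and Proposition 3.2 complete the proof. ∎

## 6 Concluding remarks

We have found the least descriptive complexity of a hypothesis that yields the primal second-order KKT condition of [14] and follows from $(ZSCQ)$ in all directions.

In finite dimensions $n\ge2$, the hypothesis of Xiao et al. is already as simple as possible for Lipschitz data. A Borel hypothesis exists for $C^{1,1}$ data and for no weaker concave modulus of continuity of the gradients. Requirement (A2) is preserved by unions. So, below $C^{1,1}$, even a countable list of Borel conditions that each guarantee the KKT theorem must miss some problem satisfying $(ZSCQ)$ in every direction.

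For Lipschitz data on an infinite-dimensional separable Banach space, $(ASCQ)$ in all directions is as simple as an admissible constraint qualification can be. Both it and $(WASRC)$ in all critical directions are strictly more complicated than local weak efficiency and the KKT condition, which are coanalytic.

These bounds concern whole classes of problems. They do not prevent checking $(WASRC)$ for a particular problem or in a particular direction. They also rely on (A1), and so do not apply to conditions, such as the Mangasarian–Fromovitz qualification, that $(ZSCQ)$ does not imply.
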